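\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Limits of Identification for Stayers\\ in Panels with Small Measurement Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-period nonseparable panel, time homogeneity identifies mean and
quantile derivative effects for stayers when the regressor is observed exactly.
We determine how far this extends to a scalar regressor observed with a
classical error of small size $\sigma$ and unknown distribution, with no
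instrument or second measurement. The errors have exponential moments and may
be serially dependent. The latent density has bounded logarithmic derivatives
and satisfies a tail condition. To each such panel and effect we attach an
index $k\in\{2,3,\dots,\infty\}$. When $k$ is finite we construct error
distributions and a second panel that give exactly the same data, while the
effect differs by a multiple of $\sigma^k$. No larger order is possible among
panels with uniform smoothness bounds of order $k+1$. Every value of $k$
occurs. For effects pooled over regressor levels, the usual $\sigma^2$ bias
cannot be removed in a time reversible panel, yet an arbitrarily small
perturbation of any panel has $k=\infty$. For pooled effects with integrable
weights, a least squares correction attains the bound up to sampling error.
With i.i.d.\ errors and a rank condition, the upper bound extends to pointwise
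quantile effects under location and scale time effects.
\end{abstract}

\section{Stayers and Measurement Error}

A stayer is an individual whose regressor takes the same value in two periods.
Hoderlein and White (2012) showed that the average derivative of a nonseparable
structural function is identified for stayers. Chernozhukov, Fern\'andez-Val,
Hoderlein, Holzmann and Newey (2015), henceforth CFHHN, obtained quantile
effects as well, and showed that the only substantive assumption needed is time
homogeneity of the unobservables. These arguments use individuals whose
regressor changes very little, so they depend on small changes being recorded
correctly. In the application of CFHHN the regressor is total expenditure,
summed from survey responses. This is a standard example of a mismeasured
variable (Hausman, Newey and Powell, 1995).

An error of size $\sigma$ typically causes a bias of order $\sigma^2$ (Chesher,
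1991). We ask how far this bias can be reduced without an instrument, a second
measurement, or knowledge of the error distribution. There is some reason for
hope. As CFHHN observe, their model is overidentified. True stayers have the
same outcome distribution in both periods. Recorded stayers are a mixture of
true movers, and for them the two distributions may differ. The discrepancy can
be seen at every quantile, and it carries information about the error.

Our main result is a lower bound on what this or any other feature of the data
can achieve, together with a matching upper bound. It applies to each panel in
a smooth class, with two periods and a scalar regressor. The panel and the
effect determine an index $k$ through a linear algebra condition. In the worst
case over error distributions of size $\sigma$, the effects of observationally
equivalent and sufficiently smooth models differ by exactly the order
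$\sigma^k$. The two models in the lower bound have the same joint distribution
of all observed variables, so the bound holds at every sample size.

For effects pooled over regressor levels, the index depends on how the panel
changes when time is reversed. If it does not change, the $\sigma^2$ bias
cannot be removed. In linear examples we find $k=2$ for an exchangeable
regressor, $k=4$ after adding a drift, and $k=\infty$ for a random walk. In the
last case the effect is point identified at any error size, under conditions on
characteristic functions. For i.i.d.\ errors we also give a rank condition
under which the bias of the pointwise quantile effects can be reduced in the
presence of the time effects of CFHHN.

The use of panels to correct for measurement error goes back to Griliches and
Hausman (1986), who treated the linear model. Wilhelm (2015) identified
nonparametric panel regressions with additive disturbances, using serial
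independence restrictions to turn other periods into instruments. Hu and
Schennach (2008) use an instrument and completeness conditions. Schennach and
Hu (2013) need no side information, but require an additive independent
disturbance. Our model has none of these features. Later work under time
homogeneity, such as Ishihara (2020), Chernozhukov et al.\ (2026) and Chen
(2026), takes the regressor as correctly measured.

The closest work in method is on small errors. Chesher (1991, 2017) derived the
$\sigma^2$ terms for densities and quantile regressions. Evdokimov and Zeleneev
(2023, 2024) remove such terms, including those of higher order, by estimating
the error moments from parametric moment conditions or instruments. The
expansion in Lemma \ref{lem:expand}, and the idea of treating its coefficients
as parameters, come from this literature. What we add is the use of time
homogeneity to learn the coefficients, the index, and the exact lower bound. We
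know of no earlier result of this kind for nonseparable panels.

Section \ref{sec:model} sets out the model. Section \ref{sec:main} defines the
index and gives the bounds, and Section \ref{sec:values} computes the index.
Section \ref{sec:te} adds time effects, and Section \ref{sec:est} gives the
estimator. All proofs are in the Appendix.

\section{The Model and the Effects for Stayers}\label{sec:model}

Let $\bY=(Y_1,Y_2)$ be the outcomes and $Z_1,Z_2$ the true regressors, all
scalar. We record the regressors by their level and their change,
\[
\bZ=(\bar Z,\Delta Z)=\big((Z_1+Z_2)/2,\;Z_2-Z_1\big),
\]
with possible value $z=(x,\delta)$. Stayers have $\delta=0$. For
$\alpha=(i,j)$ we write $\partial^\alpha=\partial_x^i\partial_\delta^j$ and
$|\alpha|=i+j$. We use the $\ell^1$ norm on $\mathbb R^2$.

\begin{ass}\label{ass:model}
$Y_t=\phi(Z_t,U_t)$ for $t=1,2$, where $U_t$ takes values in a closed subset of
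a Euclidean space. The function $\phi$ and its derivative $\phi'$ in the first
argument are continuous, and $\phi'$ is bounded. Given $\bZ=z$, the vectors
$U_1$ and $U_2$ have the same distribution, which is weakly continuous in $z$.
\end{ass}

This is the model of CFHHN, with the individual effects included in $U_t$. They
impose smoothness on a conditional density of $U_t$. We do not require such a
density, and instead impose smoothness on the density $p(\by,z)$ of
$(\bY,\bZ)$. Let $p_t(y,z)$ be the density of $(Y_t,\bZ)$, let $f(z)$ be that
of $\bZ$, and put $H_t(y,z)=\int_{-\infty}^y p_t(v,z)\,dv$.

\begin{ass}\label{ass:smooth}
The density $p$ is positive on $\mathbb R^4$. The functions $\partial^\alpha p$,
for all $\alpha$, and $p_1,p_2$ are continuous. For each $m\ge1$ there is
$B<\infty$ such that
\[
|\partial^\alpha p|\le Bp\quad(|\alpha|\le m),\qquad
\min\{H_t,\,f-H_t\}\le Bp_t\quad(t=1,2).
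\]
\end{ass}

We write $\|p\|_m$ for the least such $B$. The assumption allows logistic
disturbances with logistic or Student regressors. It excludes normal tails.

The marginal distributions enter through
\[
D(y,z)=H_1(y,z)-H_2(y,z),\qquad q(y,x)=p_1(y,x,0).
\]
We call $p$ a \emph{homogeneous panel} if it satisfies Assumption
\ref{ass:smooth} and
\begin{equation}\label{eq:hom}
D(y,x,0)=0\quad\text{for all }y,x .
\end{equation}
The next lemma lets us work with densities in place of structural models.

\begin{lemma}\label{lem:rep}
A density that satisfies Assumption \ref{ass:smooth} is generated by a model
satisfying Assumption \ref{ass:model} if and only if \eqref{eq:hom} holds. In
every such model,
\begin{equation}\label{eq:effect}
E\big[\phi'(x,U_t)\mid Y_t=y,\ Z_1=Z_2=x\big]
=\theta(y,x):=\frac{\partial_\delta D(y,x,0)}{q(y,x)} .
\end{equation}
\end{lemma}

Let $Q_t(\tau\mid z)$ be the conditional quantile function of $Y_t$. At
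$y=Q_1(\tau\mid x,0)$ we have
$\theta(y,x)=\partial_\delta(Q_2-Q_1)(\tau\mid x,0)$, so \eqref{eq:effect} is
the formula of CFHHN. To build a model from a density we interpolate linearly
between the periods, as Chernozhukov, Fern\'andez-Val and Newey (2019) do.

We consider weighted averages of these effects. For a measure $\nu$ with
$0<\int q\,d\nu<\infty$, let
\[
\theta_\nu(p)=\frac{\int\theta q\,d\nu}{\int q\,d\nu}
=\frac{\int\partial_\delta D\,d\nu}{\int p_1\,d\nu}.
\]
Integrals with respect to $\nu$ are always over $(y,x)$, at $\delta=0$. A point
mass gives the quantile effect of CFHHN. Lebesgue measure in $y$ at a fixed $x$
gives the mean effect of Hoderlein and White (2012). We call an effect
\emph{pooled} if $d\nu=w(y)\,dy\,dx$ for a bounded $w\ge0$. The pooled mean
effect, $w=1$, is the average derivative among all stayers. An indicator $w$
gives the average derivative among stayers in a range of outcome quantiles.

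\begin{ass}\label{ass:error}
We observe $Y_t$ and $X_t=Z_t+\eps_t$, where $(\eps_1,\eps_2)$ is independent
of $(\bY,\bZ)$. The distribution $\kappa$ of $\eps=(\bar\eps,\Delta\eps)$
belongs to
\[
\cE(\sigma)=\big\{\kappa:\ E\eps=0,\ E\exp(|\eps|/\sigma)\le2\big\}.
\]
\end{ass}

The two errors may be dependent and may have different distributions. The
density of the data is $p*\kappa$, where the convolution is in $z$.

\section{The Exact Order of Identification}\label{sec:main}

Fix a homogeneous panel $p$, an effect $\theta_\nu$, an integer $m\ge3$ and a
bound $B>\|p\|_m$. We measure the failure of identification by
\[
W(\sigma)=\sup\big|\theta_\nu(\tilde p)-\theta_\nu(p)\big|,
\]
where the supremum is over homogeneous panels $\tilde p$ with
$\|\tilde p\|_m\le B$ and over $\kappa,\tilde\kappa\in\cE(\sigma)$ such that
$p*\kappa=\tilde p*\tilde\kappa$.

We begin with an informal calculation. By Taylor's formula, convolution with
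$\kappa$ acts like the formal series
\[
M_\kappa=E\exp(-\bar\eps\,\partial_x-\Delta\eps\,\partial_\delta)
=1+\sum_{|\alpha|\ge2}\frac{E(-\eps)^\alpha}{\alpha!}\,\partial^\alpha .
\]
Equality of the data then suggests $\tilde p\approx p+Lp$, where $1+L$ is a
truncation of $M_\kappa/M_{\tilde\kappa}$. The coefficient of $\partial^\alpha$
in $L$ is at most of order $\sigma^{|\alpha|}$. Both panels satisfy
\eqref{eq:hom}, so $LD$ must nearly vanish for stayers. The operators that
matter are those that pass this test and still move the effect.

Accordingly, let $\cL_k$ be the space of operators
$L=\sum_{2\le|\alpha|\le k}c_\alpha\partial^\alpha$ with constant real
coefficients, with $\cL_1=\{0\}$. Call $L$ \emph{invisible} if
\[
(LD)(y,x,0)=0\quad\text{for all }y,x.
\]
The derivative of the effect in the direction $Lp$ is
\[
b_\nu(L)=\frac{\int\big[\partial_\delta LD-\theta_\nu(p)\,Lp_1\big]\,d\nu}
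{\int q\,d\nu}.
\]
The \emph{index} of the effect is
\[
k_\nu(p)=\min\{k:\ \text{some invisible }L\in\cL_k\text{ has }b_\nu(L)\ne0\},
\]
with $k_\nu(p)=\infty$ if there is no such $k$.

\begin{theorem}\label{thm:main}
Let $p$ be a homogeneous panel, $m\ge3$, $B>\|p\|_m$ and $k=k_\nu(p)$. There
are constants $c,C>0$, depending on $(p,\nu,m,B)$, such that for all
sufficiently small $\sigma$:
\begin{enumerate}
\item[(a)] $W(\sigma)\ge c\,\sigma^{k}$ if $k<\infty$;
\item[(b)] $W(\sigma)\le C\sigma^{\min\{k,\,m-1\}}$.
\end{enumerate}
In particular, $W(\sigma)$ is of exact order $\sigma^k$ when $m\ge k+1$. The
same conclusions hold if all errors are required to be exchangeable over time
and the index is defined using only operators that are even in
$\partial_\delta$.
\end{theorem}

The lower bound involves no approximation. It rests on the identity
\begin{equation}\label{eq:swap}
p*(\tilde\kappa+tL\tilde\kappa)=(p+tLp)*\tilde\kappa ,
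\end{equation}
which attributes one perturbation either to the error or to the panel. If $L$
is invisible, the panel on the right is homogeneous. If $L$ has order $k$, the
error density on the left can be kept positive for $t$ of order $\sigma^k$. It
follows that every estimator, at every sample size, misses the effect by at
least $c\sigma^k/2$ with probability at least $1/2$ in one of the two models.

The bound concerns the least favorable error distribution, and a particular
distribution may do better. It shows that an infinite index is necessary for
point identification under all errors in $\cE(\sigma)$. We do not claim that it
is sufficient.

To illustrate, the operator $\partial_x^2$ is always invisible, by
\eqref{eq:hom}. It corresponds to an error that is the same in both periods.
For the pointwise effect $\theta(y,x)$,
\[
b_\nu(\partial_x^2)=\partial_x^2\theta+2\,\partial_x\theta\;\partial_x\log q .
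\]
Wherever this is nonzero, the quantile effect of CFHHN cannot be recovered to
better than order $\sigma^2$ if errors may persist. We consider two ways around
this obstacle: pooling over $x$ in Section \ref{sec:values}, and assuming
i.i.d.\ errors in Section \ref{sec:te}.

\section{The Index of Pooled Effects}\label{sec:values}

Call a homogeneous panel \emph{reversible} if
$p_1(y,x,\delta)=p_2(y,x,-\delta)$. This holds when $(Z_1,Z_2,U_1)$ and
$(Z_2,Z_1,U_2)$ have the same distribution.

\begin{theorem}\label{thm:values}
\begin{enumerate}
\item[(a)] Let $p$ be reversible and the effect pooled. If $\sigma$ is small
and the errors are exchangeable over time with $\kappa\in\cE(\sigma)$, then
$p*\kappa$ is itself a homogeneous panel, and
\[
\theta_\nu(p*\kappa)-\theta_\nu(p)
=\tfrac12\operatorname{Var}(\Delta\eps)\,b_\nu(\partial_\delta^2)+O(\sigma^3).
\]
Moreover, $k_\nu(p)=2$ if and only if $b_\nu(\partial_\delta^2)\neq0$.
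\item[(b)] For each integer $k\ge2$ there is a homogeneous panel whose pooled
mean effect has index $k$.
\item[(c)] For each homogeneous panel $p$ there is $G\in C_c^\infty(\mathbb R^4)$
such that, for all but countably many $t$ near zero, $p+tG$ is a homogeneous
panel in which every pooled effect has infinite index.
\end{enumerate}
\end{theorem}

Thus a reversible panel with exchangeable errors cannot be told from a panel
without errors. In the panels of part (c), the order of identification is
limited only by the smoothness one is willing to assume.

Different indices arise already in simple designs. Consider
\begin{equation}\label{eq:linear}
Y_t=\beta Z_t+U_t,\qquad Z_1=S-\rho\,\Delta Z,\qquad Z_2=S+(1-\rho)\Delta Z,
\end{equation}
where $\beta\ne0$, the change $\Delta Z$ has density $g$ and is independent of
$(S,U_1,U_2)$, and $U_1,U_2$ have the same distribution given $S$. The value
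$\rho=0$ gives a random walk. The value $\rho=1/2$ gives an exchangeable
regressor if $g$ is symmetric about zero, and adds a drift if $g$ is symmetric
about another point. The researcher does not know that the model is linear, so
the competing panels are still arbitrary.

\begin{theorem}\label{thm:linear}
Suppose that the density $p$ of \eqref{eq:linear} satisfies Assumption
\ref{ass:smooth}.
\begin{enumerate}
\item[(a)] If $\rho=1/2$ and $g'(0)=0\ne g''(0)$, the pooled mean effect has
index $2$.
\item[(b)] If $\rho=1/2$ and $g'(0)\neq0$, every pooled effect has index at
least $4$. For $g(\delta)=1/\{\pi\cosh(\delta-\mu)\}$ with
$\cosh^2\mu\notin\{1,2\}$, the pooled mean effect has index exactly $4$.
\item[(c)] If $\rho\ne1/2$, every pooled effect has infinite index.
\item[(d)] Let $\rho\ne1/2$, and suppose that the characteristic function of
$\beta S+U_t$ vanishes on no interval. Let $p*\kappa=\tilde p*\tilde\kappa$ for
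a homogeneous panel $\tilde p$ and error distributions of any size. Suppose
that the characteristic function of $\Delta\eps$ under $\tilde\kappa$ has
modulus at least $c(1+|\xi|)^{-N}$ for some $c,N>0$. Then $\Delta\eps$ has the
same distribution under $\kappa$ and $\tilde\kappa$, and all pooled effects of
$p$ and $\tilde p$ agree.
\end{enumerate}
\end{theorem}

Assumption \ref{ass:smooth} holds, for example, if $S$ and $\Delta Z$ have
logistic or hyperbolic secant densities and $U_t=\gamma S+V_t$, with $V_1,V_2$
i.i.d.\ logistic and independent of the regressors.

\section{Time Effects}\label{sec:te}

CFHHN also consider $Y_t=\mu_t(Z_t)+s_t(Z_t)\phi(Z_t,U_t)$ with $s_t>0$. These
time effects use up part of the restriction \eqref{eq:hom}. What remains is
that, for some functions $\mu(x)$ and $s(x)>0$,
\begin{equation}\label{eq:ls}
H_1(y,x,0)=H_2\big(\mu(x)+s(x)y,\,x,0\big)\quad\text{for all }y,x.
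\end{equation}
We call $p$ a \emph{location-scale panel} if it satisfies Assumption
\ref{ass:smooth} and \eqref{eq:ls}. Let
$\partial_1=\partial_x/2-\partial_\delta$ and
$\partial_2=\partial_x/2+\partial_\delta$ be the derivatives with respect to
the regressors of the two periods. The expression that CFHHN give for the
time-averaged quantile effect is
\[
\bar\theta(\tau,x)=\tfrac12\big[\partial_1Q_1-\partial_1Q_2/s(x)
+\partial_2Q_2-s(x)\,\partial_2Q_1\big](\tau\mid x,0).
\]

Measurement error can now be detected only if it changes the shape of one
outcome distribution relative to the other. For i.i.d.\ errors, the $j$th
cumulant acts through $P_j=\partial_1^j+\partial_2^j$, and it disturbs
\eqref{eq:ls} in the direction
\[
\Gamma_j(y,x)=(P_jH_1)(y,x,0)-(P_jH_2)\big(\mu(x)+s(x)y,\,x,0\big).
\]
A small change in $\mu$ and $s$ disturbs it by $q(y,x)$ times an affine
function of $y$. The next assumption separates the two, up to a given order
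$\ell\ge3$.

\begin{ass}\label{ass:rank}
If $\sum_{j=2}^{\ell-1}c_j\Gamma_j(y,x)/q(y,x)$ is affine in $y$ for every $x$,
then $c_2=\dots=c_{\ell-1}=0$.
\end{ass}

\begin{theorem}\label{thm:te}
Let $p$ be a location-scale panel that satisfies Assumption \ref{ass:rank},
with $p_t(\cdot,x,0)$ locally Lipschitz for each $t$ and $x$. Fix $m\ge\ell+1$,
$B\ge\|p\|_m$, $\tau\in(0,1)$ and $x$. For small $\sigma$, suppose that
$p*\kappa=\tilde p*\tilde\kappa$, where $\tilde p$ is a location-scale panel
with $\|\tilde p\|_m\le B$, and $\eps_1,\eps_2$ are i.i.d.\ under each of
$\kappa,\tilde\kappa\in\cE(\sigma)$. Then the values of $\bar\theta(\tau,x)$
under $p$ and $\tilde p$ differ by at most $C\sigma^\ell$, where $C$ does not
depend on $(\sigma,\tilde p,\kappa,\tilde\kappa)$.
\end{theorem}

Theorem \ref{thm:values}(a) shows that some rank condition is needed. For an
example in which it holds at all orders, take
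\[
Y_t=\beta Z_t+\gamma_1Z_1+\gamma_2Z_2+V_t,\qquad
\beta>0,\quad \gamma_1,\gamma_2\ge0,\quad\gamma_1\ne\gamma_2 .
\]
Here $V_1,V_2$ are i.i.d.\ with the logistic distribution function $\Lambda$
and are independent of $\bZ$, whose density is any with bounded logarithmic
derivatives of each order. By the Leibniz rule, $\Gamma_j(\cdot,x)$ is a linear
combination of $\Lambda',\dots,\Lambda^{(j)}$, evaluated at
$y-(\beta+\gamma_1+\gamma_2)x$. The coefficient of $\Lambda^{(j)}$ is
\[
(-1)^jf(x,0)\big[\{(\beta+\gamma_1)^j-\gamma_1^j\}
-\{(\beta+\gamma_2)^j-\gamma_2^j\}\big],
\]
which is nonzero for $j\ge2$ by strict convexity. Also
$\Lambda^{(j)}/\Lambda'$ is a polynomial in $\Lambda$ of degree exactly $j-1$.
A nontrivial combination $\sum_jc_j\Gamma_j/q$ is therefore a nonconstant
polynomial in $\Lambda$. Being bounded, it is not affine in $y$.

\section{Estimation}\label{sec:est}

We return to homogeneous panels and Assumption \ref{ass:error}, with $n$
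i.i.d.\ observations and a known bound $\sigma$. Consider a pooled effect whose
weight $w$ is integrable, and let $\bar w(y)=\int_{-\infty}^yw$. The estimator
applies to the observed density the operator that makes it most nearly
homogeneous. It uses no knowledge of the index.

Fix $m\ge3$. Let $K$ be a smooth compactly supported kernel with integral one
and vanishing moments of orders $1,\dots,m-1$, and let
$h=\max\{\sigma,n^{-1/(2m+1)}\}$. For a bounded function $\psi(\by,x)$, put
\[
\widehat R_j(\psi)=\frac1{nh^{j+1}}\sum_{l=1}^n
\psi(\bY_l,\bar X_l)\,K^{(j)}(-\Delta X_l/h).
\]
Let $\cA(\sigma)$ be the set of operators
$A=\sum_{|\alpha|\le m-2}a_\alpha\partial^\alpha$ with $a_{00}=1$,
$a_{10}=a_{01}=0$, and $|a_\alpha|\le|\alpha|\sigma^{|\alpha|}$ for
$|\alpha|\ge2$. With
$\psi_{v,u}(\by,x)=e^{\ii ux}(1\{y_1\le v\}-1\{y_2\le v\})$, let $\widehat A$
minimize
\[
\iint\Big|\sum_{i,j}a_{ij}(-\ii u)^i\,\widehat R_j(\psi_{v,u})\Big|^2
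e^{-v^2-u^2}\,dv\,du
\]
over $\cA(\sigma)$. This is a least squares problem with box constraints. The
estimator is
\[
\widehat\theta=
\frac{\sum_j\widehat a_{0j}\,\widehat R_{j+1}\big(\bar w(y_2)-\bar w(y_1)\big)}
{\sum_j\widehat a_{0j}\,\widehat R_j\big(w(y_1)\big)} .
\]

\begin{theorem}\label{thm:est}
Let $p$ be a homogeneous panel, let the effect be pooled with $w$ integrable,
and put $k=k_\nu(p)$. For any $\sigma=\sigma_n\to0$ and any
$\kappa_n\in\cE(\sigma_n)$,
\[
\widehat\theta-\theta_\nu(p)
=O_P\big(n^{-(m-1)/(2m+1)}+\sigma^{\min\{k,\,m-1\}}\big).
\]
\end{theorem}

The first term is the usual rate for a first derivative in one dimension. When
$k\le m-1$, Theorem \ref{thm:main}(a) shows that no estimator improves on the
second term at both $p$ and its observationally equivalent neighbors. A bias of
order $\sigma^2$ exceeds the first term once $\sigma\gg n^{-(m-1)/(4m+2)}$. If
$k\ge m-1$, the corrected estimator keeps its error-free rate for $\sigma$ as
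large as $n^{-1/(2m+1)}$.

\appendix

\section{Preliminary Results}

Let $p$ satisfy Assumption \ref{ass:smooth} with $\|p\|_m\le B$. Integrating
the bound on the gradient of $\log p$ gives
\begin{equation}\label{eq:harnack}
e^{-B|e|}p(\by,z)\le p(\by,z+e)\le e^{B|e|}p(\by,z).
\end{equation}
This provides the domination needed to differentiate under the integrals below.
It also shows that the density $\int f(x,\delta)\,dx$ of $\Delta Z$ is bounded.
If $\kappa\in\cE(\sigma)$ and $\sigma\le1/(2B)$, then
$\partial^\alpha(p*\kappa)=(\partial^\alpha p)*\kappa$ is continuous, and by
\eqref{eq:harnack} and Jensen's inequality
\begin{equation}\label{eq:comp}
p/2\le p*\kappa\le2p .
\end{equation}

For a function $G(\by,z)$, let $G_1,G_2$ be its marginals, defined as for $p$,
and let $D[G]=\int_{-\infty}^y(G_1-G_2)\,dv$. The marginals have the same total
integral, so also $D[G]=-\int_y^\infty(G_1-G_2)\,dv$. Suppose that $p$ is
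homogeneous and $|G(\by,x,\delta)|\le c\,p(\by,x,0)$ for all $\by$. Using the
smaller tail,
\begin{equation}\label{eq:tail}
|G_1(y,x,\delta)|\le c\,q(y,x),\qquad
|D[G](y,x,\delta)|\le2c\min\{Bq(y,x),\,f(x,0)\}.
\end{equation}
In particular, $\theta_\nu(p)$ and $b_\nu(L)$ are finite.

\medskip\noindent\emph{Perturbations.}
Suppose that $\int G=0$ and that each $\partial^\alpha G$ is continuous and
bounded by a multiple of $p$. Then $(p+tG)/p=1+O(|t|)$ uniformly. The marginals
of $G$ are continuous by the generalized dominated convergence theorem, because
those of $p$ are. Hence $p+tG$ satisfies Assumption \ref{ass:smooth} for small
$|t|$, and
\begin{equation}\label{eq:pert}
\|p+tG\|_m\le\|p\|_m+O(|t|).
\end{equation}

\medskip\noindent\emph{Pooling.}
Let $p$ be homogeneous. Write $L_0=\sum_jc_{0j}\partial_\delta^j$ for the terms
of $L$ without $\partial_x$, and put
$d_j(y)=\int\partial_\delta^jD(y,x,0)\,dx$. If a function of $x$ and its
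derivative are integrable, the derivative has integral zero. By
\eqref{eq:tail} and Fubini's theorem, for pooled effects
\begin{equation}\label{eq:pool}
b_\nu(L)=b_\nu(L_0),\qquad\text{and}\qquad
\sum_jc_{0j}d_j=0\ \text{ if $L$ is invisible.}
\end{equation}
So every pooled effect has index at least $k$ if $d_2,\dots,d_{k-1}$ are
linearly independent.

\medskip
For a formal series in $(\partial_x,\partial_\delta)$, let $[\,\cdot\,]_{<\ell}$
denote its part of order less than $\ell$.

\begin{lemma}\label{lem:expand}
Let $p,\tilde p$ satisfy Assumption \ref{ass:smooth} with
$\|p\|_m,\|\tilde p\|_m\le B$. Let $\sigma\le1/(2B)$,
$\kappa,\tilde\kappa\in\cE(\sigma)$, $2\le\ell\le m-1$ and $|\gamma|\le1$. There
is $C=C(m,B)$ such that the following hold.
\begin{enumerate}
\item[(i)] If $A\in\cA(\sigma)$, then $L=[AM_\kappa]_{<\ell}-1\in\cL_{\ell-1}$
and $|\partial^\gamma\{A(p*\kappa)-p-Lp\}|\le C\sigma^\ell p$.
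\item[(ii)] The operator $A_\kappa=[1/M_\kappa]_{<m-1}$ belongs to
$\cA(\sigma)$.
\item[(iii)] If $p*\kappa=\tilde p*\tilde\kappa$, then $p/4\le\tilde p\le4p$,
and $L=[M_\kappa/M_{\tilde\kappa}]_{<\ell}-1\in\cL_{\ell-1}$ satisfies
$|\partial^\gamma(\tilde p-p-Lp)|\le C\sigma^\ell p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Neither $A$ nor $M_\kappa$ has terms of order one, so $L\in\cL_{\ell-1}$.
We have $E|\eps|^je^{B|\eps|}\le C_j\sigma^j$. For $|\alpha|<\ell$, Taylor's
theorem and \eqref{eq:harnack} therefore give
\[
\partial^{\alpha+\gamma}(p*\kappa)=\sum_{|\alpha'|<\ell-|\alpha|}
\frac{E(-\eps)^{\alpha'}}{\alpha'!}\,\partial^{\alpha+\alpha'+\gamma}p
+O(\sigma^{\ell-|\alpha|}p).
\]
This uses derivatives of order at most $\ell+1\le m$. Multiply by
$a_\alpha=O(\sigma^{|\alpha|})$ and sum. The terms of $A$ with
$|\alpha|\ge\ell$ contribute $O(\sigma^\ell p)$.

(ii) Give the series $\sum c_\alpha\partial^\alpha$ the submultiplicative norm
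$\sum|c_\alpha|\sigma^{-|\alpha|}$. The norm of $1-M_\kappa$ is at most
$Ee^{|\eps|/\sigma}-1\le1$. In $1/M_\kappa=\sum_{j\ge0}(1-M_\kappa)^j$, only
the terms with $1\le j\le|\alpha|/2$ contribute to the coefficient of
$\partial^\alpha$ for $\alpha\neq0$, each by at most $\sigma^{|\alpha|}$.

(iii) The two convolutions are continuous, so they agree everywhere, and
\eqref{eq:comp} gives the first claim. For the second, apply (i) with
$A=A_{\tilde\kappa}$ to $(p,\kappa)$ and to $(\tilde p,\tilde\kappa)$, and
subtract.
\end{proof}

\section{Proof of Lemma \ref{lem:rep}}

Suppose that Assumption \ref{ass:model} holds, and let $\Pi_z$ be the
conditional distribution of $U_t$. Take $w$ continuous with compact support and
let $\bar w$ be an antiderivative. Then
\begin{align*}
\int w(y)D(y,z)\,dy&=f(z)\,E[\bar w(Y_2)-\bar w(Y_1)\mid\bZ=z]\\
&=\delta f(z)\int\!\!\int_{-1/2}^{1/2}
w\big(\phi(x+v\delta,u)\big)\,\phi'(x+v\delta,u)\,dv\,\Pi_z(du).
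\end{align*}
This holds for almost every $z$, and hence for every $z$ by continuity. Setting
$\delta=0$ gives \eqref{eq:hom}. Dividing by $\delta$ and letting $\delta\to0$
gives
\[
\int w(y)\,\partial_\delta D(y,x,0)\,dy
=f(x,0)\int w(\phi(x,u))\,\phi'(x,u)\,\Pi_{(x,0)}(du).
\]
Again by continuity, $\phi(x,\cdot)$ has density $q(\cdot,x)/f(x,0)$ under
$\Pi_{(x,0)}$. Since $w$ is arbitrary, \eqref{eq:effect} follows.

Conversely, let $p$ be homogeneous and $B=\|p\|_1$. The distribution function
$F_t=H_t/f$ is continuously differentiable, and
$|\partial_\delta F_t|\le2B\min\{F_t,1-F_t\}$. By the implicit function theorem
and Assumption \ref{ass:smooth}, $Q_t$ is continuously differentiable with
$|\partial_\delta Q_t|\le2B^2$. Define
\[
u_2(\tau,z)=\int_0^1\big(\partial_\delta Q_2-\partial_\delta Q_1\big)
(\tau\mid x,v\delta)\,dv,\qquad
u_1(\tau,z)=Q_1(\tau\mid z)-(x-\delta/2)\,u_2(\tau,z).
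\]
These functions are continuous and $|u_2|\le4B^2$. By \eqref{eq:hom},
$\delta u_2=Q_2-Q_1$. Let $\phi(v,u)=u_1+u_2v$ for
$u\in\mathbb R\times[-4B^2,4B^2]$, and let
$U_t=(u_1,u_2)(F_t(Y_t,\bZ),\bZ)$. Then $\phi(Z_t,U_t)=Y_t$. Each
$F_t(Y_t,\bZ)$ is uniform given $\bZ$, so Assumption \ref{ass:model} holds.
\qed

\section{Proof of Theorem \ref{thm:main}}

Write $\theta_\nu=\theta_\nu(p)$. For any homogeneous panel $\tilde p$ with
$\tilde p/p$ bounded,
\begin{equation}\label{eq:diff}
\theta_\nu(\tilde p)-\theta_\nu=
\frac{\int\big(\partial_\delta D[\tilde p-p]
-\theta_\nu\,(\tilde p_1-p_1)\big)\,d\nu}{\int\tilde p_1\,d\nu}.
\end{equation}

(a) Choose an invisible $L\in\cL_k$ with $b_\nu(L)\ne0$. Let $\zeta$ have two
independent standard logistic coordinates, and fix $a>0$ with
$Ee^{a|\zeta|}\le4/3$. Let $\tilde\kappa$ be the density of $a\sigma\zeta$, so
that $\tilde\kappa\in\cE(\sigma)$. Each derivative of the logistic density is
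bounded by a multiple of that density. Hence
$|\partial^\alpha\tilde\kappa|\le C_\alpha\sigma^{-|\alpha|}\tilde\kappa$, and
there is $t_0>0$ such that $t=t_0\sigma^k$ satisfies
$|tL\tilde\kappa|\le\tilde\kappa/2$ for all $\sigma\le1$. Put
\[
\kappa=\tilde\kappa+tL\tilde\kappa,\qquad\tilde p=p+tLp .
\]

The function $\kappa$ is positive. Since $L$ has no terms of order below two,
integration by parts shows that $\kappa$ has integral one and mean zero. Also
$\int e^{|e|/\sigma}\kappa(e)\,de\le\frac32\cdot\frac43=2$. Thus
$\kappa\in\cE(\sigma)$.

All derivatives $\partial^\alpha p$ are integrable, so $\int Lp=0$. By
\eqref{eq:pert}, $\tilde p$ satisfies Assumption \ref{ass:smooth} with
$\|\tilde p\|_m\le B$ for small $\sigma$. It is homogeneous because
$D[\tilde p]=D+tLD$ and $L$ is invisible. The integrable functions
$p*L\tilde\kappa$ and $(Lp)*\tilde\kappa$ have the same Fourier transform. This
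proves \eqref{eq:swap}, that is, $p*\kappa=\tilde p*\tilde\kappa$. Finally,
\eqref{eq:diff} gives
\[
\theta_\nu(\tilde p)-\theta_\nu
=t\,b_\nu(L)\,\frac{\int q\,d\nu}{\int\tilde p_1\,d\nu}
=t_0\,b_\nu(L)\,\sigma^k\{1+O(\sigma^k)\}.
\]

(b) Let $\ell=\min\{k,m-1\}$. On the finite dimensional space $\cL_{\ell-1}$,
the linear functional $b_\nu$ vanishes on the common kernel of the functionals
$L\mapsto(LD)(y,x,0)$. It is therefore a finite linear combination of them:
\begin{equation}\label{eq:dual}
b_\nu(L)=\sum_{l}\lambda_l\,(LD)(y^{(l)},x^{(l)},0),\qquad L\in\cL_{\ell-1}.
\end{equation}
Let $(\tilde p,\kappa,\tilde\kappa)$ be as in the definition of $W(\sigma)$. By
Lemma \ref{lem:expand}(iii), $\tilde p=p+Lp+G$ with $L\in\cL_{\ell-1}$ and
$|G|+|\partial_\delta G|\le C\sigma^\ell p$. Both panels satisfy
\eqref{eq:hom}, so $LD=-D[G]$ at $\delta=0$. By \eqref{eq:tail} and
\eqref{eq:dual}, $b_\nu(L)=O(\sigma^\ell)$. The numerator in \eqref{eq:diff} is
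\[
b_\nu(L)\int q\,d\nu+\int\big(D[\partial_\delta G]-\theta_\nu G_1\big)\,d\nu,
\]
which is $O(\sigma^\ell)$ by \eqref{eq:tail}. The denominator is at least
$\frac14\int q\,d\nu$.

Exchangeability means that $(\bar\eps,\Delta\eps)$ and
$(\bar\eps,-\Delta\eps)$ have the same distribution. If $L$ is even in
$\partial_\delta$, both densities constructed in (a) have this property. If
both error distributions have it, the operator $L$ in (b) is even in
$\partial_\delta$. The two arguments therefore apply unchanged to the
exchangeable case. \qed

\section{Proof of Theorem \ref{thm:values}}

(a) Reversibility makes $D$ odd in $\delta$, so $\partial_\delta^2$ is
invisible. For $L\in\cL_2$, \eqref{eq:pool} gives
$b_\nu(L)=c_{02}\,b_\nu(\partial_\delta^2)$. This proves the claim about the
index.

The density $p*\kappa$ inherits the derivative bounds of $p$. By
\eqref{eq:comp} it satisfies the tail bound, with a larger constant, and has
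continuous marginals. Exchangeability of the errors makes
$D[p*\kappa]=D*\kappa$ odd in $\delta$. So $p*\kappa$ is a homogeneous panel.
Lemma \ref{lem:expand}(i), with $A=1$, $\ell=3$ and $m=4$, gives
$p*\kappa=p+Lp+O(\sigma^3p)$ together with first derivatives, where
$L=\frac12E(\bar\eps\,\partial_x+\Delta\eps\,\partial_\delta)^2$. The expansion
of the effect follows from \eqref{eq:diff}, \eqref{eq:tail} and
\eqref{eq:pool}.

\medskip
For the other parts, let $\Psi_1,\Psi_2,\dots$ be nonzero nonnegative smooth
functions with disjoint compact supports in $(0,1)$. Let
$\chi_0\in C_c^\infty(\mathbb R)$ equal one near zero, and put
$T_j(y,\delta)=-\chi_0(\delta)\,\delta^j\,\Psi_j'(y)$.

(b) Let $\lambda$ be the logistic density. Let $g$ be a positive smooth density
that is constant near zero and proportional to $\lambda$ outside a compact set.
With $J=\{1,\dots,k-1,k+1\}$ and small $t>0$, put
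\[
p=\lambda(y_1)\lambda(x)g(\delta)
\Big[\lambda(y_2)+t\sum_{j\in J}T_j(y_2,\delta)\Big].
\]
This satisfies Assumption \ref{ass:smooth} by \eqref{eq:pert}. Near $\delta=0$,
\[
p_1=\lambda(y)\lambda(x)g(0),\qquad
D=t\lambda(x)g(0)\sum_{j\in J}\delta^j\Psi_j(y).
\]
So $p$ is homogeneous. The functions $d_2,\dots,d_{k-1}$ are linearly
independent, and the index is at least $k$. The operator $\partial_\delta^k$ is
invisible because $k\notin J$. For the pooled mean,
$b_\nu(\partial_\delta^k)=t\,(k+1)!\int\Psi_{k+1}>0$.

(c) Let $\chi$ be a smooth compactly supported density, and put
\[
G=\chi(y_1)\chi(x)\sum_{j\ge2}\omega_jT_j(y_2,\delta),
\]
where the $\omega_j>0$ are so small that the series converges with all
derivatives. By \eqref{eq:pert}, $p+tG$ satisfies Assumption \ref{ass:smooth}
for small $|t|$. It is homogeneous because $G=0$ at $\delta=0$. The
perturbation replaces $d_j$ by $d_j+t\,j!\,\omega_j\Psi_j$. Choose $v_l$ with
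$\Psi_l(v_l)>0$. For each $N$,
\[
\det\big[d_j(v_l)+t\,j!\,\omega_j\Psi_j(v_l)\big]_{2\le j,l\le N}
\]
is a polynomial in $t$ of degree exactly $N-1$. Outside the countably many
roots of these polynomials, the perturbed functions $d_j$, $j\ge2$, are
linearly independent. Now apply \eqref{eq:pool}. \qed

\section{Proof of Theorem \ref{thm:linear}}

Put $a_1=-\beta\rho$ and $a_2=\beta(1-\rho)$, so that
$Y_t=\beta S+U_t+a_t\Delta Z$. Let $\pi_0$ be the density of
$(\beta S+U_t,S)$, which does not depend on $t$. Then
\[
p_t(y,x,\delta)=\pi_0\big(y-a_t\delta,\ x-(\tfrac12-\rho)\delta\big)\,g(\delta).
\]
By Assumption \ref{ass:smooth} we may take $\pi_0$ continuous and $g$ smooth
and positive, and then this holds everywhere. In particular $p$ is homogeneous.
Let $\varphi$ be the characteristic function of $\beta S+U_t$. Then
\begin{equation}\label{eq:cf}
\iint e^{\ii\eta y}p_t(y,x,\delta)\,dy\,dx
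=\varphi(\eta)\,e^{\ii\eta a_t\delta}g(\delta).
\end{equation}
Suppose that $L$ is invisible. By \eqref{eq:pool}, the signed measure in $y$
with density $\int L_0(p_1-p_2)(y,x,0)\,dx$ is zero. Since $\varphi\ne0$ near
the origin, \eqref{eq:cf} shows that the polynomial
\begin{equation}\label{eq:poly}
\eta\mapsto L_0\big[(e^{\ii\eta a_1\delta}-e^{\ii\eta a_2\delta})g(\delta)\big]_{\delta=0}
\end{equation}
vanishes identically. If $L_0\ne0$ has order $j$, the coefficient of
$(\ii\eta)^j$ is $c_{0j}\,g(0)(a_1^j-a_2^j)$. Hence $a_1^j=a_2^j$.

(c) If $\rho\ne1/2$, then $|a_1|\ne|a_2|$. So $L_0=0$ and $b_\nu(L)=0$.

(a) If $\rho=1/2$, then $a_2=-a_1=\beta/2$, and $D/g$ is odd in $\delta$. Thus
$\partial_\delta^2$ is invisible when $g'(0)=0$. We have
$\iint D\,dy\,dx=\beta\delta g(\delta)$ and $\iint p_1\,dy\,dx=g(\delta)$, and
\eqref{eq:tail} permits differentiation under these integrals. So the pooled
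mean effect is $\beta$, and
\begin{equation}\label{eq:bias}
b_\nu(L)=\beta\,L_0[\delta g'(\delta)]_{\delta=0}\big/g(0).
\end{equation}
In particular $b_\nu(\partial_\delta^2)=2\beta g''(0)/g(0)\ne0$.

(b) Let $L\in\cL_3$ be invisible. Since $a_1^3\ne a_2^3$, we have
$L_0=c_{02}\partial_\delta^2$. Then \eqref{eq:poly} equals
$-2\ii\eta\beta c_{02}\,g'(0)$, so $L_0=0$. Hence the index is at least $4$.

For the stated $g$, put $v(\delta)=\cosh(\delta-\mu)$ and
\[
L=\partial_\delta^4-4\tanh(\mu)\,\partial_\delta^3+4\,\partial_\delta^2 .
\]
Because $v''=v$, the Leibniz rule gives, for any smooth $\psi$,
\[
v(0)\,L\psi(0)=(v\psi)''''(0)-2(v\psi)''(0)+(v\psi)(0).
\]
For $\psi=D(y,x,\cdot)$ the product $v\psi$ is odd, so $L$ is invisible. For
$\psi=\delta g'(\delta)$ we have $v\psi=-\delta\tanh(\delta-\mu)/\pi$, and
\eqref{eq:bias} gives
\[
b_\nu(L)=12\beta\,\frac{2-\cosh^2\mu}{\cosh^4\mu}\ne0 .
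\]

(d) Write $\widehat g(\xi)=\int e^{\ii\xi\delta}g(\delta)\,d\delta$. It decays
faster than any power, because all derivatives of $g$ are integrable. Let
$R(\xi)$ be the characteristic function of $\Delta\eps$ under $\kappa$ divided
by that under $\tilde\kappa$. It is continuous and of polynomial growth. Under
$\tilde p$, the characteristic function of $(Y_t,\Delta Z)$ is
$R(\xi)\varphi(\eta)\widehat g(\xi+a_t\eta)$. Fourier inversion in $\xi$ at
$\delta=0$, and homogeneity of $\tilde p$, give
\[
\varphi(\eta)\{\Phi(a_1\eta)-\Phi(a_2\eta)\}=0,\qquad
\Phi(u)=\int R(\xi)\,\widehat g(\xi+u)\,d\xi .
\]
The function $\Phi$ is continuous and $\varphi\ne0$ on a dense set, so
$\Phi(a_1\eta)=\Phi(a_2\eta)$ for all $\eta$. Since $|a_1|\ne|a_2|$, this says
that $\Phi(u)=\Phi(au)$ for some $|a|<1$. Iterating shows that $\Phi$ is
constant.

Now take $\psi\in C_c^\infty(\mathbb R)$, and put $\psi_0=\psi/g\in C_c^\infty$.
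Then
$\widehat\psi(\xi)=(2\pi)^{-1}\int\widehat\psi_0(-u)\,\widehat g(\xi+u)\,du$,
and Fubini's theorem gives
\[
\int R\,\widehat\psi\,d\xi=\Phi(0)\psi_0(0)
=\frac{\Phi(0)}{2\pi g(0)}\int\widehat\psi\,d\xi .
\]
Such functions $\widehat\psi$ are dense in the Schwartz space, so $R$ is
constant, and $R(0)=1$. Hence $\Delta\eps$ has the same distribution in the two
models, and so does $(Y_t,\Delta Z)$ for each $t$. The latter distributions
determine the smooth functions $\delta\mapsto\iint wD\,dy\,dx$ and
$\delta\mapsto\iint wp_1\,dy\,dx$, and hence every pooled effect. \qed

\section{Proof of Theorem \ref{thm:te}}

All bounds below are uniform in $(\tilde p,\kappa,\tilde\kappa)$ as
$\sigma\to0$. We have
$\bar\eps\,\partial_x+\Delta\eps\,\partial_\delta=\eps_1\partial_1+\eps_2\partial_2$.
For i.i.d.\ errors it follows that
$\log(M_\kappa/M_{\tilde\kappa})=\sum_{j\ge2}c_jP_j$ as a formal series, with
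$c_j=O(\sigma^j)$. Put $|c|=\max_{j<\ell}|c_j|$ and
$\zeta=|c|+\sigma^\ell=O(\sigma^2)$. Lemma \ref{lem:expand}(iii) gives
\begin{equation}\label{eq:teexp}
\Big|\partial^\gamma\Big(\tilde p-p-\sum_{j=2}^{\ell-1}c_jP_jp\Big)\Big|
\le C(\sigma^\ell+|c|^2)\,p,\qquad|\gamma|\le1.
\end{equation}

Fix any level $x'$ and omit the arguments $(x',0)$. By \eqref{eq:teexp},
$\tilde p/p=1+O(\zeta)$. The densities $p_t$ are positive and continuous, so
each fixed conditional quantile changes by $O(\zeta)$. By \eqref{eq:ls}, $\mu$
and $s$ are smooth functions of the lower and upper quartiles. Thus
$\tilde\mu-\mu$ and $\tilde s-s$ are $O(\zeta)$. Insert \eqref{eq:teexp} into
$\tilde H_1(y)=\tilde H_2(\tilde\mu+\tilde sy)$. Using continuity of $p_2$ and
$P_jH_2$ in $y$, and $p_2(\mu+sy)=q(y)/s$, we obtain for each fixed $y$
\begin{equation}\label{eq:telin}
\sum_{j=2}^{\ell-1}c_j\Gamma_j(y)
=\frac{q(y)}{s}\big\{\tilde\mu-\mu+(\tilde s-s)y\big\}+O(\sigma^\ell)+o(\zeta).
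\end{equation}

Consider the functionals that take a linear combination of the values of a
function at three points $y$, at one level $x'$, and that annihilate $q$ and
$yq$ at that level. By Assumption \ref{ass:rank}, each nontrivial combination
of $\Gamma_2,\dots,\Gamma_{\ell-1}$ is sent to a nonzero number by one of these
functionals. Hence finitely many of them, chosen from $p$ alone, determine the
coefficients of the combination linearly. Applying them to \eqref{eq:telin}
gives $|c|=O(\sigma^\ell)+o(\zeta)$, and so $|c|=O(\sigma^\ell)$.

Now \eqref{eq:teexp} gives $|\partial^\gamma(\tilde p-p)|\le C\sigma^\ell p$ for
$|\gamma|\le1$. At $z=(x,0)$, it follows that $s$ and $Q_t(\tau\mid z)$ change
by $O(\sigma^\ell)$. So do the conditional density $p_t/f$ and the derivatives
$\partial_1F_t,\partial_2F_t$ of $F_t=H_t/f$, locally uniformly in $y$. Under
$p$, the first of these functions is positive and locally Lipschitz in $y$. The
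other two are locally Lipschitz because their derivatives in $y$ are bounded by
a multiple of $p_t/f$. Since $\partial_iQ_t=-\partial_iF_t/(p_t/f)$ at
$y=Q_t$, each term of $\bar\theta(\tau,x)$ changes by $O(\sigma^\ell)$. \qed

\section{Proof of Theorem \ref{thm:est}}

Let $r=p*\kappa_n$ and $\ell=\min\{k,m-1\}$. Put
$R_j(\psi)=\iint\psi\,\partial_\delta^jr(\by,x,0)\,d\by\,dx$. The density of
$\Delta X$ is bounded uniformly in $n$, and
$|\partial_\delta^mr|\le\|p\|_m\,r$. For $|\psi|\le1$ and $j\le m-1$,
integration by parts and Taylor's theorem show that $\widehat R_j(\psi)$ has
bias $O(h^{m-j})$. Its variance is $O(1/(nh^{2j+1}))$. Since $nh^{2m+1}\ge1$,
\begin{equation}\label{eq:kernel}
E|\widehat R_j(\psi)-R_j(\psi)|^2\le Ch^{2(m-j)} .
\end{equation}
Define the seminorm
\[
\|G\|_*^2=\iint\Big|\int e^{\ii ux}D[G](v,x,0)\,dx\Big|^2e^{-v^2-u^2}\,dv\,du .
\]
By \eqref{eq:tail}, $\|G\|_*\le C\sup|G/p|$. By Fourier uniqueness and
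continuity, $\|Lp\|_*=0$ only if $L$ is invisible. As $\cL_{\ell-1}$ is finite
dimensional and $\ell\le k$,
\begin{equation}\label{eq:dual2}
|b_\nu(L)|\le C\|Lp\|_*,\qquad L\in\cL_{\ell-1}.
\end{equation}

Integration by parts in $x$ shows that the criterion, with $R_j$ in place of
$\widehat R_j$, equals $\|Ar\|_*^2$. By \eqref{eq:kernel} and
$|a_{ij}|\le Ch^{j}$, the square root of the sample criterion differs from
$\|Ar\|_*$ by $O_P(h^m)$, uniformly over $\cA(\sigma)$. The operator
$A_{\kappa_n}$ is feasible by Lemma \ref{lem:expand}(ii). Part (i) of that
lemma, at order $m-1$, and $\|p\|_*=0$ give
$\|A_{\kappa_n}r\|_*=O(\sigma^{m-1})$. Hence $\|\widehat Ar\|_*=O_P(h^{m-1})$.

By Lemma \ref{lem:expand}(i) at order $\ell$,
\[
\widehat Ar=p+\widehat Lp+G,\qquad|G|+|\partial_\delta G|\le C\sigma^\ell p,
\]
where $\widehat L\in\cL_{\ell-1}$ has coefficients $O(\sigma^2)$. Thus
\eqref{eq:dual2} gives $b_\nu(\widehat L)=O_P(h^{m-1}+\sigma^\ell)$. As in the
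proof of Theorem \ref{thm:main}(b),
\[
\frac{\int\partial_\delta D[\widehat Ar]\,d\nu}{\int(\widehat Ar)_1\,d\nu}
=\theta_\nu(p)+O_P(h^{m-1}+\sigma^\ell),
\]
and the denominator tends to $\int q\,d\nu>0$. The terms of $\widehat A$ that
contain $\partial_x$ integrate to zero. So the numerator and denominator are
those of $\widehat\theta$ with $R_j$ in place of $\widehat R_j$. By
\eqref{eq:kernel}, this replacement changes each by $O_P(h^{m-1})$. The result
follows from $h^{m-1}\le\sigma^{m-1}+n^{-(m-1)/(2m+1)}$. \qed

\begin{thebibliography}{99}

\bibitem{chen} Chen, Z. (2026). Changes-in-changes with a continuous treatment.
arXiv:2612.32154.

\bibitem{cdghn} Chernozhukov, V., B. Deaner, Y. Gao, J. Hausman and W. Newey
(2026). Linear estimation of structural and causal effects for nonseparable
panel data. arXiv:2607.28291.

\bibitem{cfhhn} Chernozhukov, V., I. Fern\'andez-Val, S. Hoderlein, H. Holzmann
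and W. Newey (2015). Nonparametric identification in panels using quantiles.
\emph{Journal of Econometrics} 188. arXiv:1312.4094.

\bibitem{cfn} Chernozhukov, V., I. Fern\'andez-Val and W. Newey (2019).
Nonseparable multinomial choice models in cross-section and panel data.
\emph{Journal of Econometrics} 211. arXiv:1706.08418.

\bibitem{ch91} Chesher, A. (1991). The effect of measurement error.
\emph{Biometrika} 78.

\bibitem{ch17} Chesher, A. (2017). Understanding the effect of measurement
error on quantile regressions. \emph{Journal of Econometrics} 200.

\bibitem{ez23} Evdokimov, K. and A. Zeleneev (2023). Simple estimation of
semiparametric models with measurement errors. Working paper.

\bibitem{ez24} Evdokimov, K. and A. Zeleneev (2024). Nonparametric
identification and estimation with non-classical errors-in-variables. Working
paper.

\bibitem{gh} Griliches, Z. and J. Hausman (1986). Errors in variables in panel
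data. \emph{Journal of Econometrics} 31.

\bibitem{hnp} Hausman, J., W. Newey and J. Powell (1995). Nonlinear errors in
variables: estimation of some Engel curves. \emph{Journal of Econometrics} 65.

\bibitem{hw} Hoderlein, S. and H. White (2012). Nonparametric identification in
nonseparable panel data models with generalized fixed effects. \emph{Journal of
Econometrics} 168.

\bibitem{hs} Hu, Y. and S. Schennach (2008). Instrumental variable treatment of
nonclassical measurement error models. \emph{Econometrica} 76.

\bibitem{ish} Ishihara, T. (2020). Identification and estimation of
time-varying nonseparable panel data models without stayers. \emph{Journal of
Econometrics} 215. arXiv:1712.09222.

\bibitem{sh} Schennach, S. and Y. Hu (2013). Nonparametric identification and
semiparametric estimation of classical measurement error models without side
information. \emph{Journal of the American Statistical Association} 108.

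\bibitem{wil} Wilhelm, D. (2015). Identification and estimation of
nonparametric panel data regressions with measurement error. Cemmap working
paper.

\end{thebibliography}

\end{document}
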